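# Consumption Systems with Several Batteries: The Complexity of Every Fixed Reload Architecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** A consumption system is a finite graph whose transitions drain a battery and some of whose states refill it. Brázdil, Klaška, Kučera and Novotný showed that the least long-run average consumption compatible with a Büchi condition is computable in polynomial time, and that it is attained by a controller of polynomial size. We classify what happens with several batteries, for every fixed number $d\ge 2$ of batteries and every fixed *reload architecture*, i.e., family of sets of batteries that can be refilled together.

With numbers in binary, the existence of a feasible accepting run is NP-complete, $\Sigma_3^p$-complete, or PSPACE-complete, according to a simple criterion on the architecture. Two independently refilled batteries give the $\Sigma_3^p$-complete case. The same criterion separates PSPACE-complete from EXPTIME-complete Büchi games and almost-sure Büchi problems for Markov decision processes. Comparing the optimal running cost with a threshold is NP-complete if the reload sets are nested, and PSPACE-complete otherwise. The latter holds even for one fixed system with costs 0 and 1, with the capacity as the only input. With unary costs, the problem is polynomial if there is one kind of reload state and NP-hard otherwise. Finally, optimal controllers given by polynomial-size straight-line programs always exist if and only if the reload sets are nested.

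## 1 Introduction

A *consumption system* models a device that runs on a battery. It is a finite directed graph in which every transition uses up some energy and certain states refill the battery to its capacity. A controller must choose a run that never exhausts the battery and visits accepting states infinitely often. Its *running cost* is the long-run average consumption per transition. Brázdil, Klaška, Kučera and Novotný [3] proved that the least running cost is computable in polynomial time, even when all numbers are in binary. They also proved that some optimal controller has a description of polynomial size.

Most devices depend on more than one store. A hybrid car takes fuel in one place and electricity in another. A cleaning robot may recharge at any dock but get water only at its base, where it also recharges. We call the family of sets of batteries that are refilled together the *reload architecture*. The car has the reload sets $\{1\}$ and $\{2\}$, and the robot has $\{1\}$ and $\{1,2\}$. In this paper we determine, for every fixed architecture, whether efficient optimization and succinct controllers survive.

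An architecture is *nested* if its sets form a chain, and *crossing* otherwise. A crossing architecture is *strongly crossing* if it has two incomparable sets that each omit at least two batteries, and *weakly crossing* otherwise. Two independent batteries are weakly crossing, and three are strongly crossing.

**The main results** are the following. The architecture is always fixed, and capacities are always in binary.

- **(A)** Suppose there are at least two batteries and costs are in binary. The existence of a feasible accepting run is NP-complete for nested architectures, $\Sigma_3^p$-complete for weakly crossing ones, and PSPACE-complete for strongly crossing ones. In the weakly crossing case, safety is NP-complete, reachability is $\Pi_2^p$-complete, and the running cost problem is PSPACE-complete. We obtain the exact complexity of all these problems for all architectures, and likewise for Büchi games and almost-sure Büchi objectives in Markov decision processes (MDPs).
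- **(B)** With unary costs, the running cost problem is polynomial if there is at most one non-empty reload set. It is NP-complete for the other nested architectures and PSPACE-complete for crossing ones. In the last case the system itself can be fixed.
- **(C)** For nested architectures, every feasible instance has an optimal controller described by straight-line programs of polynomial size. For every crossing architecture this fails, even for controllers that are merely feasible.

The weakly crossing case is the most delicate. After a reload of all batteries but one, the system remembers its state and a single number, and a larger number is never worse. We show that this number can be updated by any NP relation, provided that the controller may also lower it. Runs can therefore perform exponentially long computations, but their reachable sets have short invariants. This places the qualitative problems in the polynomial hierarchy. The running cost penalizes lowering the number, which restores the full power of polynomial space.

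**Previous and related work.** Consumption games with several resources were introduced by Brázdil, Chatterjee, Kučera and Novotný [2]. Up to minor conventions, their membership problem for $\mathit{Cover}(s)$ is our safety problem with given capacities. With the dimension part of the input, they place it between PSPACE and EXPTIME for two players, and between NP and EXPTIME for one player. Our results give the exact complexity in each fixed dimension $d\geq 2$. Klaška's thesis [13] also concerns the complexity of these games. We have not been able to consult it, so some overlap with our bounds for safety is possible. For one battery and no cycles of cost zero, almost-sure Büchi objectives in MDPs are solvable in polynomial time [1].

In *energy games* with bounded stores, transitions may also add prescribed amounts of energy. Two stores can then hold a number and its complement. As a result, games are EXPTIME-complete already in dimension two [10], and one-player reachability in dimension two is PSPACE-hard by [11]. This encoding is not available with two batteries that can only be refilled completely.

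We use several known ideas. Nested resets are familiar from Kirsten's nested distance desert automata [12]. Invariants were used in [7] to place a one-counter reachability problem in the polynomial hierarchy. Our compression lemma uses the exchange argument of Eisenbrand and Shmonin [9], and our lower bound on controllers uses the factor-counting argument of [5]. Arithmetic by transfers between two counters goes back to Minsky [16]. PSPACE-hardness for a fixed system is known for vector addition systems with states [8].

## 2 Preliminaries

We write $[d]=\{1,\dots,d\}$ and denote the $i$-th component of a vector $v$ by $v[i]$. Vectors are compared componentwise. Numbers are in binary unless stated otherwise.

**Definition 1.** An *architecture* of dimension $d$ is a family $\mathcal A$ of subsets of $[d]$ with $\emptyset\in\mathcal A$. A subset of $[d]$ is *major* if it omits at most one element, and *minor* otherwise. The architecture is *nested* if it is a chain under inclusion, and *crossing* otherwise. A crossing architecture is *weakly crossing* if its minor sets form a chain, and *strongly crossing* otherwise.

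**Definition 2.** A *consumption system* over $\mathcal A$ is a tuple $\mathcal C=(S,E,c,R,F)$. Here $(S,E)$ is a finite directed multigraph in which every state has an outgoing transition, $c:E\to\mathbb N_0^d$ gives the costs, $R:S\to\mathcal A$ gives the reload sets, and $F\subseteq S$ is the set of accepting states. A state is major or minor according to its reload set.

Parallel transitions are only a convenience. Subdividing every transition removes them and halves all mean costs.

An *instance* consists of a system, a capacity vector $\mathit{cap}\in\mathbb N_0^d$, and an initial state $s_0$. A *configuration* is a pair $(s,v)$ with $v\in\mathbb N_0^d$, $v\le \mathit{cap}$, and $v[i]=\mathit{cap}[i]$ for all $i\in R(s)$. The initial configuration is $u_0=(s_0,\mathit{cap})$.

A transition $e$ from $s$ to $t$ is *enabled* in $(s,v)$ if $c(e)\le v$. It then leads to $(t,v')$, where $v'[i]=\mathit{cap}[i]$ for $i\in R(t)$ and $v'[i]=v[i]-c(e)[i]$ otherwise. This defines the *configuration graph*, which has at most $D=|S|\prod_i(\mathit{cap}[i]+1)$ vertices.

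We write $(s,v)\le(t,w)$ if $s=t$ and $v\le w$. The semantics is *monotone*: if a path leads from $u$ to $u'$, then from every configuration $\ge u$ it leads to a configuration $\ge u'$. Note that the configurations at a major state are linearly ordered.

For a finite path $\pi$, let $\mathit{len}(\pi)$ be its length and $\mathit{cost}(\pi)$ its total consumption over all batteries. Put $\mathit{MC}(\pi)=\mathit{cost}(\pi)/\mathit{len}(\pi)$. The *inner states* of $\pi$ are those at all positions except the first and the last.

A path from $s_0$ is *bounded* if it can be executed from $u_0$. A *run* is an infinite path from $s_0$, and it is *accepting* if it visits $F$ infinitely often. The *value* of a bounded accepting run is the limit superior of the mean costs of its prefixes. We write $\mathit{Val}^{\mathit{cap}}$ for the infimum of these values, with $\inf\emptyset=\infty$. For $d=1$ this is the model of [3].

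We study the following problems.

- *Safety:* is there a bounded run?
- *Reachability:* is there a bounded finite path ending in $F$?
- *Feasibility:* is there a bounded accepting run?
- *Running cost:* given a rational $\nu$, is $\mathit{Val}^{\mathit{cap}}\le\nu$?
- *Game:* in some states an adversary chooses the transition, whether it is enabled or not. Can the controller ensure a bounded accepting run?
- *MDP:* in some states the transition is chosen at random, each with a given positive probability. Can the controller ensure a bounded accepting run with probability one?

A *straight-line program* (SLP) is a sequence of definitions $X_i:=e$ with $e\in E$, or $X_i:=X_jX_k$ with $j,k<i$. It describes the word defined last, and its size is the number of definitions. Raising a word to the $k$-th power takes at most $2\log_2k$ further definitions.

**Definition 3.** An *advancing controller* consists of SLPs for three paths $\alpha,\beta,\gamma$, with $\beta$ and $\gamma$ non-empty. It produces the run $\alpha\,\beta\,\gamma\,\beta^2\,\gamma\,\beta^4\,\gamma\cdots$. Its size is the total size of the SLPs. It is *periodic* if $\beta=\gamma$.

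The counting and advancing controllers constructed in [3] repeat short cycles a number of times given in binary. They therefore have polynomial size in this sense too.

## 3 The Results

The first theorem is the classification for binary costs.

**Theorem 4.** *Fix an architecture of dimension $d\ge2$. Each problem below is complete for the class shown, under polynomial-time many-one reductions.*

| | nested | weakly crossing | strongly crossing |
|---|---|---|---|
| Safety | NP | NP | PSPACE |
| Reachability | NP | $\Pi_2^p$ | PSPACE |
| Feasibility | NP | $\Sigma_3^p$ | PSPACE |
| Running cost | NP | PSPACE | PSPACE |
| Game, MDP | PSPACE | PSPACE | EXPTIME |

*The lower bounds in the last row hold already for $F=S$.*

The second theorem treats small costs and large batteries.

**Theorem 5.** *Fix an architecture $\mathcal A$, and let costs be in unary and capacities in binary.*

1. *If $\mathcal A$ has at most one non-empty set, Running cost is decidable in polynomial time.*
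2. *If $\mathcal A$ is nested and has at least two non-empty sets, Running cost is NP-complete.*
3. *If $\mathcal A$ is crossing, Running cost is PSPACE-complete. Moreover, there is a fixed system with $F=S$, each of whose transitions consumes at most one unit in total, for which the set*
$$\Big\{N\ge1 \;\Big|\; \mathit{Val}^{(N,\dots,N)}<\tfrac{N}{3N-1}\Big\}$$
*is PSPACE-complete. Given a system of this form, it is undecidable whether this set is empty.*

The third theorem says when succinct controllers exist.

**Theorem 6.** *Fix an architecture $\mathcal A$.*

1. *If $\mathcal A$ is nested, every feasible instance has an optimal advancing controller of polynomial size. If some ultimately periodic run is optimal, the controller can be chosen periodic.*
2. *If $\mathcal A$ is crossing, then for every $\ell$ there is a feasible instance of size polynomial in $\ell$ in which every advancing controller producing a bounded accepting run has size $2^{\Omega(\ell)}$.*

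The proofs of Lemmas 7 and 11 are in the Technical Appendix.

### 3.1 A Proof of Theorem 4

Put $n=|S|$ and $\Lambda=(n+1)^{d+1}$. Since $d$ is fixed, $\Lambda$ is polynomial. The proof has four steps.

1. We derive the upper bounds that hold for all architectures.
2. We improve them when the minor sets form a chain.
3. For nested architectures, we compress paths without changing their cost or length.
4. We prove the lower bounds.

**Step (1).** A *lasso* is a triple $(\alpha,\beta,\gamma)$ such that $\alpha$ leads from $u_0$ to some configuration $u$, both $\beta$ and $\gamma$ are non-empty and lead from $u$ to $u$, and $\gamma$ visits $F$.

**Lemma 7.** *For every lasso, the run $\alpha\beta\gamma\beta^2\gamma\beta^4\cdots$ is bounded and accepting, and has value $\mathit{MC}(\beta)$. Every feasible instance has a lasso with $\mathit{MC}(\beta)=\mathit{Val}^{\mathit{cap}}$ whose paths have length at most $2D$. If some ultimately periodic run is optimal, there is such a lasso with $\beta=\gamma$.*

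A path or lasso in the configuration graph can be guessed step by step, with lengths and costs stored in binary. So the first four problems are in PSPACE. Game is in EXPTIME, because it is a Büchi game on the configuration graph, with disabled transitions leading to a losing sink.

MDP reduces to Game by the standard construction of [6]. In a random state, the adversary either picks the transition himself, passing through a new accepting state, or lets the controller pick it. In a finite MDP, the Büchi condition can be met almost surely if and only if the controller wins the resulting game. Give the added transitions cost zero and the added states the reload set $\emptyset$. Applying the construction to $\mathcal C$ then amounts to applying it to the configuration graph.

Conversely, Game with $F=S$ reduces to MDP by making the adversary random, since exhaustion is witnessed by a finite path. So we need not consider MDP any further.

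**Step (2).** A *loop* in a sequence of states is a pair of positions $i<j$ such that $s_i=s_j$ and $R(s_k)\subseteq R(s_i)$ for all $i\le k\le j$. A *lossy play* is a sequence of configurations, each of which is $\le$ some successor of the previous one.

If $(i,j)$ is a loop in a lossy play $(x_k)_k$, then
$$x_j\le x_i. \tag{1}$$
Indeed, the batteries in $R(s_i)$ are full at both positions, and the others are not reloaded in between.

**Lemma 8.**

- *(a) Every sequence of $\Lambda$ states whose reload sets form a chain has a loop.*
- *(b) Suppose a non-empty path leads from $u$ to $u'$ and the reload sets of its inner states form a chain. Then a non-empty path of length at most $\Lambda$ leads from $u$ to a configuration $\ge u'$.*
- *(c) Suppose the minor sets form a chain, and divide a lossy play into $(n+1)\Lambda$ non-empty consecutive phases. Then some state occurs in two phases in such a way that each of its configurations in one is comparable with each of its configurations in the other.*

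*Proof.* (a) We show by induction on $h\le d+1$ that a loop-free sequence with at most $h$ different reload sets has at most $(n+1)^h-1$ entries. This is trivial for $h=0$. Otherwise, the entries with the largest reload set are distinct states, so there are at most $n$ of them. They separate at most $n+1$ stretches with at most $h-1$ reload sets each. Finally, $n+(n+1)((n+1)^{h-1}-1)=(n+1)^h-1$.

(b) Cut out loops among the inner states as long as possible. By (1) and monotonicity, the path stays executable and its final configuration does not decrease. Now apply (a).

(c) If a major state occurs in two phases, we are done. Otherwise at most $n$ phases contain major states, so some $\Lambda$ consecutive phases contain none. From each of them choose a state with the largest reload set. By (a), the chosen states have a loop. Any two occurrences of the repeated state in the two corresponding phases form a loop of the play, and (1) applies. ∎

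We say that $u$ *covers* $u'$ if a possibly empty path leads from $u$ to a configuration $\ge u'$.

**Lemma 9.** *For nested architectures, Reachability and Feasibility are in NP. For weakly crossing ones, they are in $\Pi_2^p$ and $\Sigma_3^p$, respectively.*

*Proof.* In the nested case, covering is in NP by Lemma 8(b). We show that in the weakly crossing case it is in $\Pi_2^p$.

We claim that $u$ does not cover $u'$ if and only if there is a set $X\ni u$ of at most $n+1$ configurations with the following property. Whenever a path of length at most $\Lambda$ leads from a member of $X$ to a configuration $y$,

- (i) $y\not\ge u'$, and
- (ii) if the state of $y$ is major, then $y\le x$ for some $x\in X$.

This property is in coNP, so the claim gives the bound.

If $u$ does not cover $u'$, let $X$ consist of $u$ and, for each major state reachable from $u$, the greatest reachable configuration at that state. Then (i) and (ii) hold.

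Conversely, let $X$ have the property, and suppose a path leads from $u$ to a configuration $\ge u'$. By (i) it is non-empty. Cut it at its inner major states. We show inductively that each piece starts below a member of $X$. This holds for the first piece. If it holds for a given piece, execute that piece from the member of $X$ and shorten it by Lemma 8(b). The new endpoint $y$ dominates the original one. For a piece other than the last, (ii) continues the induction. For the last piece, $y$ contradicts (i). This proves the claim.

Reachability asks whether $u_0$ covers the least configuration at one of the at most $n$ accepting states. By monotonicity, an instance is feasible if and only if there are an accepting configuration $u$ and a successor $u'$ of $u$ such that both $u_0$ and $u'$ cover $u$. All four bounds follow. ∎

**Lemma 10.** *If the minor sets form a chain, Safety is in NP.*

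*Proof.* Guess a lossy play of at most $(n+1)\Lambda$ configurations that starts $\le u_0$ and repeats a configuration. By monotonicity, such a play yields a bounded run.

Conversely, let $W$ be the set of configurations from which some infinite path is executable, and suppose $u_0\in W$. Then there is an infinite lossy play that starts $\le u_0$ and consists of minimal elements of $W$. By Lemma 8(c), with phases of length one, two of its first $(n+1)\Lambda$ configurations are comparable. Being minimal, they are equal. ∎

**Lemma 11.** *If the minor sets form a chain, Game is in PSPACE.*

**Step (3).** Shortening a path changes its mean cost, so Running cost needs a different argument. The *Parikh vector* of a path counts the occurrences of each transition.

**Lemma 12.** *Let the architecture be nested, and let a path $\pi$ of length at most $L$ lead from $u$ to $u'$. Then some path with the same Parikh vector leads from $u$ to $u'$ and has an SLP of size polynomial in $n$, $|E|$ and $\log L$.*

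*Proof.* We use induction on the number $h\le d+1$ of different reload sets among the inner states. If $h=0$, the path has at most one transition.

Otherwise let $A$ be the largest of these sets, and cut $\pi$ at all inner states with reload set $A$. Replace each piece using the induction hypothesis. This changes neither the Parikh vector nor the configurations at the cuts. The pieces between the first and the last cut form the *middle part*.

The pieces of the middle part may be reordered, repeated and omitted, as long as the result is a path with the same endpoints and the same Parikh vector. To see this, note that every piece still starts with the batteries of $A$ full, so it does not exhaust them. The other batteries are never reloaded in the middle part, so only their total consumption matters. Hence the new middle part is executable and ends in the same configuration.

View the middle part as a walk whose vertices are the states at the cuts and whose edges are the pieces. Split it at the first visit to each vertex. From each of the at most $n$ stretches, remove simple cycles until none is left. The remaining *skeleton* has at most $n^2$ edges and still visits every vertex. Every removed cycle has at most $n$ edges.

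Let $p$ be the sum of the Parikh vectors of the removed cycles. Write $p=\sum_{j\in J}k_jp_j$, where each $p_j$ is the Parikh vector of a removed cycle $\delta_j$, the $k_j$ are positive integers, and $|J|$ is minimal. We claim that
$$|J|\le t:=|E|\log_2(L+1).$$
For each subset of $J$, the sum of the corresponding $p_j$ lies in $\{0,\dots,L\}^E$. So if $|J|>t$, two different subsets have the same sum. After deleting their intersection, they are disjoint and both non-empty. Let $k$ be the least coefficient in the first subset. Subtract $k$ from all coefficients in the first subset and add $k$ to all coefficients in the second. This shrinks $J$, a contradiction.

Insert each $\delta_j^{k_j}$ into the skeleton at its initial vertex, and restore the first and last piece. If $g_h$ bounds the SLP size at level $h$, we obtain
$$g_h\le(n^2+tn+2)(g_{h-1}+1)+2t\log_2L.$$
This is polynomial for $h\le d+1$. ∎

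To decide Running cost in NP, guess SLPs for a lasso with $\mathit{MC}(\beta)\le\nu$. By Lemmas 7 and 12, polynomial size suffices. To check the guess, compute the following data for each defined word:

- whether it is a path, its endpoints, its length and cost, and whether it visits $F$;
- for each battery, whether it is reloaded, the consumption before the first reload and after the last one (the total consumption if there is none), and the largest consumption between two consecutive reloads.

The data for a concatenation are computable from the data for its two parts. They determine from which configurations the word is executable and where it leads.

**Step (4).** In all constructions, batteries that are not mentioned are never consumed. Unspecified costs are zero, and unspecified reload sets are empty. A *sink* is a state whose only transition is a self-loop of cost zero.

The first lower bound is folklore and uses no reloads.

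**Lemma 13.** *For $d\ge2$, the first four problems are NP-hard, and Game with $F=S$ is PSPACE-hard.*

*Proof.* Take a subset sum instance $t_1,\dots,t_m$ with target $\tau\le\sum_jt_j$. In step $j$, offer two transitions with costs $(t_j,0)$ and $(0,t_j)$. After step $m$, enter a sink, which is the only accepting state. With capacities $(\tau,\sum_jt_j-\tau)$, a path to the sink is bounded exactly when the first battery is charged $\tau$ in total. The value is $0$ if such a path exists, and $\infty$ otherwise.

If the adversary takes every second step, we obtain alternating subset sum, which is PSPACE-complete [17]. Every bounded run ends in the sink, so here we may take $F=S$. ∎

From now on, let $A,A'\in\mathcal A$ be incomparable. Number the batteries so that $1\in A\setminus A'$ and $2\in A'\setminus A$.

A *block* is a single transition followed by $m$ consecutive pairs of parallel transitions. Its traversals correspond to assignments $w\in\{0,1\}^m$. For each battery, we may prescribe as its consumption any affine integer function of $w$ that is non-negative on $\{0,1\}^m$. To do so, put the minimum of the function on the first transition. Put the absolute value of each coefficient on the branch that makes the function larger.

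Let $K$ be a power of two and $M=K-1$. Consider a relation $P\subseteq\{0,\dots,M\}^2$ given by a Boolean circuit $\psi$, in the sense that $(a,b)\in P$ if and only if $\exists z\,\psi(a,b,z)$. We can compute an affine integer function $\Delta(w)$, whose variables include the bits of $a$ and $b$, such that
$$(a,b)\in P\iff\Delta(w)=0\text{ for some }w\text{ extending these bits}.$$
Indeed, a NAND gate $g$ with inputs $g_1,g_2$ is expressed by $g_1+g_2+2g-2-g'=0$, where $g'$ is a fresh bit. An output gate $g$ is forced by $g-1=0$. All left-hand sides have absolute value at most $3$. So their sum with weights $1,4,4^2,\dots$ vanishes exactly when all of them do.

Choose $B\ge K\cdot\max_w|\Delta(w)|$ for all relations in use, and give batteries 1 and 2 the capacity $2B+M$. We say that *the register holds* $x\in\{0,\dots,M\}$ if battery 1 has level $B+x$ and battery 2 is full. An initial transition of cost $B+M-x$ on battery 1 sets the register to $x$.

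The gadget $G(P)$ consists of four consecutive parts:

1. a block that chooses $w$, and hence $a$ and $b$, at cost $\big(B+K\Delta(w)+a,\;\; B-K\Delta(w)+M-b\big)$;
2. a state with reload set $A$;
3. a block that chooses $x'\in\{0,\dots,M\}$ at cost $(B+M-x',\;B+x')$;
4. a state with reload set $A'$.

**Lemma 14.** *Suppose the register holds $x$. Then $G(P)$ can be traversed with the choices $a,b,x'$ if and only if*
$$(a,b)\in P,\qquad a\le x,\qquad x'\le b.$$
*Afterwards, the register holds $x'$.*

*Proof.* Battery 1 survives the first block if and only if $K\Delta(w)+a\le x$. Battery 2 leaves this block with level $B+K\Delta(w)+b\ge0$. It survives the second block if and only if $x'\le K\Delta(w)+b$.

Since $M<K$, the first inequality forces $\Delta(w)\le0$ and the second forces $\Delta(w)\ge0$. So together they say that $\Delta(w)=0$, $a\le x$ and $x'\le b$. Battery 1 enters the second block full and leaves it with level $B+x'$. ∎

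**Lemma 15.** *For crossing architectures, Feasibility is $\Sigma_3^p$-hard and Reachability is $\Pi_2^p$-hard.*

*Proof.* Consider a sentence $\exists p\,\forall q\,\exists z\,\varphi(p,q,z)$, where $p$ and $q$ range over $\{0,\dots,H-1\}$ and $H=2^\ell$. Put $K=2H^2$ and
$$P=\{(2Hp+q,\;2Hp+q+1)\mid p,q<H,\ \exists z\,\varphi(p,q,z)\},$$
$$Q=\{(2Hp+H,\;2Hp)\mid p<H\}.$$
The system sets the register to $M$ and enters a hub state. From the hub it can traverse $G(P)$ or $G(Q)$ and return. The last state of $G(Q)$ is the only accepting state.

If $p$ witnesses the sentence, the controller climbs from $2Hp$ to $2Hp+H$ through $G(P)$, returns to $2Hp$ through $G(Q)$, and repeats this forever.

Conversely, take a bounded accepting run. The quantity $\lfloor x/2H\rfloor$ never increases, so it is eventually a constant $p$. From then on, every traversal of $G(Q)$ starts with $x\ge2Hp+H$ and ends with $x=2Hp$. A traversal of $G(P)$ raises $x$ by at most one, and it raises $x$ only if $(x,x+1)\in P$. So between two traversals of $G(Q)$, the run uses the pair $(2Hp+q,\,2Hp+q+1)$ for every $q<H$. Hence the sentence is true.

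For Reachability, let $\varphi$ be independent of $p$ and set the register initially to $0$. By the same argument, the accepting state is reachable if and only if $\forall q\,\exists z\,\varphi$. ∎

**Lemma 16.** *For strongly crossing architectures, the first four problems are PSPACE-hard, and Game with $F=S$ is EXPTIME-hard.*

*Proof.* Alternating polynomial space equals EXPTIME [4]. Take an alternating polynomial-space machine with binary branching, together with an input. Encode its configurations by numbers below $H$, and let $x_0$ encode the initial one. We may assume that all computations halt in fewer than $T$ steps and that halting configurations are their own successors. Both $H$ and $T$ have polynomially many bits.

For $i\in\{0,1\}$, let $P_i$ contain the following pairs:

- $(tH+z,\,(t+1)H+z')$, where $t<T-1$ and $z'$ is a successor of $z$, which must be the $i$-th successor if $z$ is universal;
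- $((T-1)H+z,\,TH)$, where $z$ is accepting.

Consider the game in which the adversary repeatedly picks $i$ and the controller moves along $P_i$. The machine accepts if and only if she can force the play from $x_0$ to $TH$.

Choose $K>TH$. The system sets the register to $x_0$ and enters a hub. There the controller has two options. She may pass through $G(\{(TH,0)\})$ to a sink, which is the only accepting state. Or she may let the adversary choose $i$, after which she traverses $G(P_i)$ and returns to the hub.

Call a traversal *exact* if $a=x$ and $x'=b$. We use further batteries to ensure three properties: every bounded run reaches the sink, every bounded path to the sink traverses the gadgets $G(P_i)$ exactly, and every exact play to $TH$ is bounded. Choose the incomparable sets $A,A'$ to be minor.

*Case 1: $A\cup A'=[d]$.* Then $A\setminus A'$ is the complement of $A'$, so it has at least two elements. The same holds for $A'\setminus A$. Let $3\in A\setminus A'$ and $4\in A'\setminus A$.

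Give batteries 3 and 4 the capacities and costs of batteries 1 and 2, with $a,b,x'$ replaced by $M-a,M-b,M-x'$. They form a second register, which we initialize to $M-x_0$ and which always holds $M-x$. It adds the constraints $M-a\le M-x$ and $M-x'\le M-b$. So precisely the exact traversals remain possible, and at most $T$ of them can precede the exit.

*Case 2: some battery, say 3, lies outside $A\cup A'$.* This battery is never reloaded. Give it the capacity $TK+TH-x_0$, and let the first block of each $G(P_i)$ consume $K+b-a\ge1$ units of it. Only finitely many traversals are then possible, so every bounded run reaches the sink.

Consider a bounded path to the sink with $r$ traversals of the gadgets $G(P_i)$. Let $(a_j,b_j)$ be the chosen pairs and $x_0,\dots,x_r$ the register values. The exit requires $x_r\ge TH$. Each traversal raises $\lfloor x/H\rfloor$ by at most one, so $r\ge T$. Battery 3 is charged
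$$rK+\sum_{j=1}^r(b_j-a_j)\;\ge\;rK+\sum_{j=1}^r(x_j-x_{j-1})\;\ge\;TK+TH-x_0.$$
The right-hand side is the capacity, so equality holds throughout, and all these traversals are exact. Conversely, an exact play to $TH$ consumes exactly the capacity.

In both cases, the controller can ensure a bounded run if and only if the machine accepts. This remains true with $F=S$.

For a deterministic machine we have $P_0=P_1$, so no adversary is needed. Safety, Reachability, Feasibility and $\mathit{Val}^{\mathit{cap}}\le0$ are then all equivalent to acceptance. ∎

The only entry of the table still missing is the PSPACE-hardness of Running cost for weakly crossing architectures. It follows from Theorem 5(3), which we prove next.

### 3.2 A Proof of Theorem 5

The upper bounds in parts 2 and 3 were proved above. We begin with the lower bounds in part 3, keeping the notation $A,A'$.

A *tick program* has finitely many locations and two counters modulo $N$, both initially zero. Every location except $\mathit{accept}$ *ticks* one counter, i.e., increments it. The next location depends only on whether this counter has *wrapped* to zero. The program does not depend on $N$. We may assume that $\mathit{accept}$ is entered only through the final instructions "tick counter 1 until it wraps, then tick counter 2 until it wraps".

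**Lemma 17.** *From a tick program one can construct a system with $F=S$, each of whose transitions consumes at most one unit, such that for all $N\ge1$:*

- *if the program accepts with modulus $N$, then $\mathit{Val}^{(N,\dots,N)}<N/(3N-1)$;*
- *otherwise $\mathit{Val}^{(N,\dots,N)}=N/(3N-1)$.*

*Proof.* The locations become states. A location that ticks counter $i$ gets two outgoing paths. In each, the first transition consumes one unit of battery $i$ and the others are free.

- A path of length 3 leads to the location for "no wrap".
- A path of length 2 leads to the location for "wrap". Its middle state has reload set $A$ if $i=1$, and $A'$ if $i=2$.

From $\mathit{accept}$, a path of length 3 returns to the initial location. Its first transition consumes one unit of battery 1 and enters a state with reload set $A$. By our assumption on the program, both batteries are full before and after this path.

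Counter value $p$ corresponds to level $N-p$. The controller may declare a wrap too early. The energy left in the battery just before the reload is then *lost*.

Consider a closed walk in the configuration graph with $t$ ticks, of which $r$ are declared wraps. Let $f$ be the number of visits to $\mathit{accept}$ and $\lambda$ the total loss. Since the walk is closed, $t=rN-\lambda$. Its cost is $t+f$ and its length is $3(t+f)-r$. Therefore
$$\mathit{MC}<\frac N{3N-1}\iff rN<t+f\iff\lambda<f,$$
and the mean cost equals $N/(3N-1)$ if $\lambda=f$.

If the program accepts, its execution gives a closed walk at $u_0$ with $\lambda=0$ and $f=1$.

Conversely, suppose some closed walk has $\lambda<f$. Then one of its $f$ passages from $u_0$ to $\mathit{accept}$ has no loss. In this passage every declared wrap is real. No real wrap goes undeclared either: the battery would stay empty, although it must be ticked again before $\mathit{accept}$. So this passage is the true execution, and the program accepts.

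Finally, a non-accepting execution is infinite and yields a reachable closed walk with $\lambda=f=0$. The claim now follows from Lemma 7. ∎

**Lemma 18.** *There is a tick program whose set of accepted moduli is PSPACE-hard. It is undecidable whether a given tick program accepts some modulus.*

*Proof.* Suppose counter 1 holds $x$ and counter 2 is zero. First tick counter 1 until it wraps, ticking counter 2 after every tick that does not wrap. The counters now hold $0$ and $N-1-x$. Then tick counter 2 until it wraps, calling a subroutine after every tick that does not wrap. The subroutine is called exactly $x$ times, and it may tick counter 1 and update the finite control. At the end, counter 2 is zero again.

In this way the program can compute $x$ modulo a constant, divide $x$ by a constant, and multiply $x$ by a constant while detecting overflow. So it can simulate a two-counter machine by storing $x=2^i3^j$, and tick forever if an overflow occurs. It then accepts some modulus if and only if the machine halts. This proves the second claim [16].

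For the first claim, let $N$ be even. Ticking counter 1 once for every two ticks of counter 2, during one full turn of counter 2, adds $N/2$ to $x$. So for $b\in\{0,1\}$ the program can perform these operations:

- $\mathit{Half}_b$ replaces $x$ by $\lfloor x/2\rfloor+bN/2$ and returns $x\bmod2$.
- $\mathit{Double}_b$ replaces $x$ by $(2x+b)\bmod N$ and returns $\lfloor(2x+b)/N\rfloor$.

Now let $2^k$ divide $N$. Encode a binary tape $w_0\dots w_{k-1}$, with the head just before cell $i\in\{0,\dots,k\}$, by the integer
$$x=N\sum_{j<i}w_j2^{j-i}+\sum_{j\ge i}w_j2^{j-i}.$$
We have $x\le N(1-2^{-i})+2^{k-i}-1<N$.

If $i<k$, the first term is even. So $\mathit{Half}_b$ returns $w_i$, overwrites it with $b$, and moves the head right.

If $i>0$, then $2x+b=w_{i-1}N+x'$, where $x'$ encodes the tape with $w_{i-1}$ overwritten by $b$ and the head moved left. So $\mathit{Double}_b$ returns $w_{i-1}$ and produces $x'$.

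By crossing a cell repeatedly, the program can read it before deciding what to write and on which side to stay. It can therefore simulate any fixed Turing machine that stays within these $k$ cells.

Fix a deterministic machine that decides a PSPACE-complete language without leaving its input. By a block code with end markers, we may assume that its tape alphabet is $\{0,1\}$ and that encoded inputs begin with $1$. Map an encoded input $w_0\dots w_{k-1}$ to
$$N=m\cdot2^k,\qquad\text{where } m=\sum_jw_j2^j\text{ is odd}.$$
The program first applies $\mathit{Half}_1$, obtaining $x=m2^{k-1}$. It applies $\mathit{Half}_0$ until $1$ is returned, and then applies $\mathit{Double}_1$. Now $x=m$, which encodes the input with the head at position $0$. From here the program simulates the machine. ∎

Lemmas 17 and 18 give the hardness and undecidability statements about the set in part 3. By Lemma 7, the value is a fraction with denominator at most $2D$. So it is below $N/(3N-1)$ if and only if it is at most $N/(3N-1)-1/(6ND)$. This reduces the set to Running cost and completes part 3.

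**Lemma 19.** *If $\mathcal A$ contains sets $\emptyset\ne A\subsetneq A'$, Running cost is NP-hard with unary costs.*

*Proof.* Wojtczak [18] proved that it is NP-hard to decide whether some subset of positive fractions $q_1/p_1,\dots,q_m/p_m$ has a given rational sum $\tau$, even with numerators and denominators in unary. Let $N$ be the product of all denominators, including that of $\tau$. Take batteries $1\in A$ and $2\in A'\setminus A$, with capacities $N+4$ and $\tau N$.

Build a ring of states $r_1,\dots,r_m,r_{m+1}=r_1$, with all states accepting. The initial state $r_1$ has reload set $A'$, and the other $r_j$ have reload set $A$. From $r_j$ one goes to $r_{j+1}$ through one of two states $s_j,s_j'$, using two transitions of cost $(2,0)$. The state $s_j$ has a self-loop of cost $(1,0)$. The state $s_j'$ has its own cycle with $p_j$ transitions of cost $(1,0)$ and $q_j$ transitions of cost $(0,1)$.

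Every closed walk in the configuration graph consists of rounds of the ring. A round of cost $X$ has length $X-2m$, so its mean cost is strictly decreasing in $X$. Moreover,
$$X\le X^*:=m(N+4)+\tau N.$$
Equality means that battery 1 is used up in every stage and battery 2 is used up over the round. A stage through $s_j'$ that uses up battery 1 consumes $Nq_j/p_j$ units of battery 2. Hence the value is at most $X^*/(X^*-2m)$ if and only if some subset has sum $\tau$. ∎

**Lemma 20.** *If $\mathcal A\subseteq\{\emptyset,A\}$ for some non-empty $A$, Running cost is decidable in polynomial time with unary costs.*

*Proof.* We follow the outline of [3], replacing its analysis of segments. Call a state *admissible* if some bounded accepting run visits it infinitely often.

By Lemma 8(b), an admissible state $q$ has such a run of the form $\alpha\gamma^\omega$, where $\gamma$ starts in $q$, $\mathit{len}(\alpha)\le\Lambda$ and $\mathit{len}(\gamma)\le2\Lambda$. Every battery consumed on $\gamma$ is also reloaded on $\gamma$. So admissibility is unchanged if all capacities are truncated at $3\Lambda$ times the largest cost. The configuration graph then has polynomial size, and we can compute the admissible states.

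If there are none, the value is $\infty$. If an admissible state starts a cycle $\delta$ of cost zero, the run $\alpha\delta\gamma\delta^2\gamma\delta^4\cdots$ shows that the value is $0$. Assume that neither case occurs.

A *segment* is a non-empty path through admissible states that starts and ends in reload states and has no inner reload state. We also require that it consumes only batteries of $A$, within their capacities. There are finitely many segments.

The cycle $\beta$ of any lasso has positive cost and returns to the same configuration. So, up to rotation, it is a cycle of segments. Conversely, a cycle of segments leads from every configuration at its first state back to that configuration. Since this state is admissible, the cycle extends to a lasso.

For reload states $r,t$, let $w(r,t)$ be the least value of $\mathit{cost}(\eta)-\nu\cdot\mathit{len}(\eta)$ over all segments $\eta$ from $r$ to $t$, or $\infty$ if there is none. Then $\mathit{Val}^{\mathit{cap}}\le\nu$ if and only if the graph weighted by $w$ has a cycle of weight at most zero. It remains to compute $w$.

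Ignore the capacities for the moment. Since costs are unary, the possible vectors of consumption and length form the Parikh image of a polynomial-size finite automaton over $d+1$ letters. For a fixed alphabet of size $k$, such an image can be computed in polynomial time as a union of sets $\{b+\sum_{i\le k}\lambda_ip_i\mid\lambda_i\in\mathbb N_0\}$ [14]. On each of these sets, minimizing our linear function subject to the capacities is an integer program with at most $d+1$ variables. Integer programs with a fixed number of variables are solvable in polynomial time [15]. ∎

### 3.3 A Proof of Theorem 6

For part 1, apply Lemma 12 to the three paths of the optimal lasso from Lemma 7. This preserves their end configurations, costs, lengths and visited states. The resulting SLPs have polynomial size because $\log D$ is polynomial.

For part 2, take the system of Lemma 15 with $\varphi$ identically true and initial register value $0$. It is feasible. Every bounded accepting run traverses the first block of $G(P)$ with each of the choices $a=0,\dots,2^\ell-1$. So the run has at least $2^\ell$ different factors of length $m$, where $m\geq 2$ is the length of this block and is polynomial in $\ell$.

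A word with an SLP of size $g$ has at most $gm$ different factors of length $m$. This is because each such factor straddles the concatenation point of some definition [5].

Now consider an advancing controller of size $g$, and let $j=\lceil\log_2m\rceil$. Every factor of length $m$ of its run already occurs in the prefix ending with $\beta^{2^j}\gamma\beta^{2^{j+1}}$, since later factors meet at most one copy of $\gamma$. This prefix has an SLP of size $g+O(\log m)$. Hence $2^\ell\le m\,(g+O(\log m))$, and so $g=2^{\Omega(\ell)}$. ∎

## 4 Future work

We have classified the qualitative problems, the exact running cost, and the size of advancing controllers for every fixed architecture. For games and MDPs our results are only qualitative, and we have not determined the complexity of their running costs.

Approximation for weakly crossing architectures is also left open. Any finite-factor approximation of the value decides Feasibility, so it is $\Sigma_3^p$-hard. Our PSPACE-hardness proof, however, uses an exponentially small gap. We do not know whether the value can be approximated within a constant factor inside the polynomial hierarchy.

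# Technical Appendix

## A A Proof of Lemma 7

The run of a lasso is clearly bounded and accepting. A prefix containing $i$ copies of $\gamma$ contains at least $2^i-1$ copies of $\beta$. So the mean costs of the prefixes tend to $\mathit{MC}(\beta)$.

Now take any bounded accepting run. It eventually stays in one strongly connected component of the configuration graph, and this component contains an accepting configuration. Every prefix of the run decomposes into simple cycles of this component and a remainder of bounded length. So the value of the run is at least the least mean cost of such a cycle.

Each such cycle extends to a lasso with paths of length at most $2D$. There are finitely many simple cycles, so one of these lassos attains $\mathit{Val}^{\mathit{cap}}$.

Finally, suppose an optimal run is ultimately periodic. Then so is its sequence of configurations. The period is a closed walk of mean cost $\mathit{Val}^{\mathit{cap}}$ that visits $F$. Decompose it into simple cycles. Each of them extends to a lasso and hence has mean cost at least $\mathit{Val}^{\mathit{cap}}$. So all of them have exactly this mean cost. One of them visits $F$ and can serve as both $\beta$ and $\gamma$. ∎

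## B A Proof of Lemma 11

Let $U\subseteq S$, and let $Z$ be an upward closed set of configurations with states in $U$. We say that the controller *forces $(U,Z)$ from $x$* if she can ensure that the play enters $U$ after at least one step, that all transitions until then are enabled, and that the first such entry is in $Z$.

**Claim.** *Forcing is decidable in polynomial space, given an oracle for $Z$.*

*Proof.* Let the *rank* of $x$ be the least number of steps within which she can force $(U,Z)$. Branching is finite, so the rank is finite exactly when she can force $(U,Z)$. By monotonicity, a larger configuration never has a larger rank.

Let $X$ be an upward closed set of configurations at major states outside $U$. Such a set is described by one threshold per state. Let $\Phi(X)$ be the set of configurations from which she can force a visit to $Z\cup X$ after between $1$ and $\Lambda$ steps, without entering $U$ earlier. This set is upward closed. Membership is decidable in polynomial space by exploring the game tree.

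Start with $X=\emptyset$. Repeatedly replace $X$ by the restriction of $\Phi(X)$ to major states outside $U$, until $X$ stabilizes. The sets increase, and only the current thresholds need to be stored. By induction on the iterations, every member of the final $\Phi(X)$ has finite rank.

We prove the converse by induction on the rank. Let the controller decrease the rank in every step. By (1), the positions before the entry into $U$ contain no loop. So by Lemma 8(a), within $\Lambda$ steps the play reaches either $Z$ or a configuration of smaller rank at a major state outside $U$. The latter belongs to $X$ by the induction hypothesis. ∎

We now define a recursive predicate $\mathit{Win}$ on non-empty lists of configurations, whose entries we call *records*. The first record starts a *phase*, and so does every later record at an accepting state. For a list $\sigma$:

1. If the last record equals an earlier one, $\mathit{Win}(\sigma)$ is true.
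2. Otherwise, if $\sigma$ has more than $(n+1)\Lambda$ phases, $\mathit{Win}(\sigma)$ is false.
3. Otherwise, let $U$ consist of $F$ and all states without a record in the current phase. Let $Z$ be the set of configurations $x$ at states of $U$ such that $\mathit{Win}(\sigma x')$ holds for some $x'\le x$. Then $\mathit{Win}(\sigma)$ is true if and only if the controller forces $(U,Z)$ from the last record.

In the lists that arise, the records of one phase have distinct states. So the recursion has polynomial depth, and by the Claim, $\mathit{Win}$ is decidable in polynomial space. It remains to show that the controller wins the game if and only if $\mathit{Win}(x)$ holds for some $x\le u_0$.

Suppose $\mathit{Win}(x)$ holds. The controller maintains a list satisfying $\mathit{Win}$. She plays the forcing strategy from its last record, which by monotonicity also works from the actual, possibly larger, configuration. On entering $Z$ she appends a suitable record. If this record repeats an earlier one, she cuts the list back to the earlier occurrence.

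Every resulting run is bounded. Infinitely many records are made and the lists have bounded length, so there are infinitely many cuts. Equal records lie in different phases, so every cut decreases the number of phases. This number increases only at visits to $F$. Hence the run is accepting.

Conversely, let $W$ be the set of winning configurations, and suppose $u_0\in W$. The controller starts by recording a minimal element of $W$ below $u_0$. From each record she follows a winning strategy. This strategy stays in $W$, and it enters $U$ because $F\subseteq U$. She then records a minimal element of $W$ below the current configuration.

The outcome is a lossy play in which every state visited during a phase is recorded in that phase. By Lemma 8(c), once $(n+1)\Lambda$ phases are complete, two records are comparable. Being minimal in $W$, they are equal. So along every such play, clause 1 applies before clause 2 can. Backward induction on the length of the list shows that $\mathit{Win}$ holds for the initial record. ∎
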